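\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\est}{\hat{\Psi}_n}
\newcommand{\reg}{\mathcal{C}_{(m,n,B)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}^B}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Asymptotically exact cheap subsampling confidence regions\\ for vector and functional parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resampling is costly when each fit of an estimator involves machine learning. The cheap subsampling interval of Ohlendorff et al.\ attains asymptotic coverage $1-\alpha$ from any fixed number $B\ge1$ of refits, but only for a real-valued parameter. In dimension $d$, existing exact regions around the full-sample estimate need $B\ge d$ or $B\ge1/\alpha-1$. We remove both restrictions by inverting a rotation test on the same refits. The resulting region equals the cheap subsampling interval when $d=1$. For every $B\ge1$ it is asymptotically exact for functional parameters under a Donsker condition, for the maximum norm in high dimension, and for Hilbert norms under moment and remainder conditions that do not involve the dimension. For Hilbert norms we also give a dimension-free bound on the coverage error and show that false values are excluded at the minimax rate, even when $B=1$. Finally, we prove that a bounded region based only on the norms of the replicates cannot be exact if $B<\min(d,1/\alpha-1)$.
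\end{abstract}

{\it Keywords:} bootstrap; high dimension; rotation test; simultaneous inference; subsampling.

\section{Introduction}

Resampling yields confidence statements without a formula for the standard error, but every resample requires a new fit. \citet{lam2022} showed that any fixed number $B\ge1$ of bootstrap fits suffices if a Student quantile is used. \citet{ohlendorff2025} carried this over to subsamples of size $m$ drawn without replacement, which contain no duplicates and can therefore be cross-validated safely. Their Theorem~1 gives asymptotic coverage $1-\alpha$ for every real-valued asymptotically linear estimator, provided that $m\to\infty$ and $m/n$ stays away from one. Many targets, however, are risk curves or long vectors of treatment effects. Each refit then returns the whole vector, and we ask whether the same $B$ refits give an exact joint confidence region.

Earlier work answers this question when $B$ is large enough. The Hotelling-type region of \citet{lam2022} needs $B\ge d$. Regions based on order statistics of the resampled norms go back to \citet{hall1986}, and \citet{paul2026} give finite-sample bounds for them that apply in high dimension. They need $B\ge1/\alpha-1$, which means 19 refits at level 95\% and 999 at level 99.9\%. \citet{li2026} construct simultaneous bands from the $V$-fold jackknife. They point out that their critical value depends on a correlation matrix which cannot be estimated consistently unless $V\to\infty$. Other refinements of the cheap bootstrap treat intervals for one real parameter \citep{lamliu2023,helam2024,helamyan2026}. Two further routes to high dimension give something up. Enlarging the resampled radius leads to conservative coverage \citep{arlot2010,deng2020}. Choosing a direction on one part of the data and testing it on the other \citep{kim2024} loses the full-sample interval already when $d=1$.

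We construct a region that is asymptotically exact for every $B\ge1$ and every level. In the limit, the estimation error and the $B$ subsample differences are independent copies of one Gaussian element. Any linear combination of them with a unit coefficient vector is another copy, and it costs no refit. This invariance underlies the exact tests for normal data of \citet{lauter1996} and the rotation tests of \citet{langsrud2005} and \citet{solari2014}. The use of a symmetry that holds only in the limit follows \citet{canay2017}. Our contribution is to turn these ideas into an extension of the cheap subsampling interval, to prove exactness in growing and infinite dimension, where there may be no limit law, and to establish matching optimality and impossibility results.

Section~\ref{sec:method} defines the region and gives its coverage and shape. Section~\ref{sec:application} treats risk curves and many outcomes, and Section~\ref{sec:accuracy} studies accuracy and the number of subsamples. All proofs are in the appendix.

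\section{Cheap subsampling confidence regions}
\label{sec:method}

Let $O_1,\dots,O_n$ be independent with law $P$, and let $\est$ estimate a parameter $\Psi(P)$ in a normed space $\mathcal V$. We take $\mathcal V$ to be a separable Hilbert space, or $\ell^\infty(T)$ with $T$ countable. By isometric embedding, the second choice covers every norm on $\R^d$. Unless stated otherwise, $P$ and $\mathcal V$ may change with $n$.

Draw subsets $J_1,\dots,J_B$ of $\{1,\dots,n\}$ of size $1\le m<n$ uniformly, independently of each other and of the data. Let $\hat\Psi^*_{(m,b)}$ be the estimate computed from the observations in $J_b$. For a $\mathcal V$-valued influence function $\phi$ that has mean zero and is not almost surely zero, define remainders by
\[
\est-\Psi(P)=\frac1n\sum_{i=1}^n\phi(O_i)+R_n,\qquad
\hat\Psi^*_{(m,b)}-\Psi(P)=\frac1m\sum_{i\in J_b}\phi(O_i)+R_{(m,b)},
\]
and put
\[
k=\min(m,n-m),\qquad
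r_n=\max\Big\{\sqrt n\,\|R_n\|,\ \sqrt{\tfrac{mn}{n-m}}\,\max_{b\le B}\|R_{(m,b)}-R_n\|\Big\}.
\]
Each subsample is marginally an independent sample of size $m$ from $P$. Hence the assumptions of \citet{ohlendorff2025}, namely fixed $P$, $\|R_n\|=o_P(n^{-1/2})$, $m\to\infty$ and $\sup_n m/n<1$, imply $k\to\infty$ and $r_n=o_P(1)$.

For a candidate value $\psi\in\mathcal V$, let
\[
Z_0(\psi)=\sqrt n\,(\est-\psi),\qquad
Z_b=\sqrt{\tfrac{mn}{n-m}}\,\big(\hat\Psi^*_{(m,b)}-\est\big),\quad b=1,\dots,B.
\]
Let $\nu$ be the uniform law on the unit sphere $\sph\subset\R^{B+1}$, whose points we write as $u=(u_0,\dots,u_B)$. The confidence region is
\begin{equation}
\reg=\{\psi:p_n(\psi)>\alpha\},\qquad
p_n(\psi)=\nu\Big\{u:\Big\|u_0Z_0(\psi)+\sum_{b=1}^Bu_bZ_b\Big\|\ge\|Z_0(\psi)\|\Big\}.
\label{eq:region}
\end{equation}

Suppose that $\mathcal V=\R$ and that $S^2=B^{-1}\sum_b(\hat\Psi^*_{(m,b)}-\est)^2$ is positive. Then $p_n(\psi)$ is the probability that $u_0^2\ge Z_0(\psi)^2/(Z_0(\psi)^2+\sum_{b\ge1}Z_b^2)$. Since $\sqrt B\,u_0/(1-u_0^2)^{1/2}$ has the $t$-distribution with $B$ degrees of freedom, $\reg$ is the open interval with endpoints
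\[
\est\pm t_{B,1-\alpha/2}\sqrt{\tfrac{m}{n-m}}\,S.
\]
This is the interval of \citet{ohlendorff2025}.

In very high dimension, the random overlaps between subsamples matter. Define the $B\times B$ matrix
\[
H_{bb'}=\frac{n\,|J_b\cap J_{b'}|-m^2}{m(n-m)}.
\]
The \emph{overlap-corrected} region is \eqref{eq:region} with $Z_b$ replaced by $\sum_{b'}(H^{-1/2})_{bb'}Z_{b'}$ for $b\ge1$. No replacement is made if $H$ is singular. A similar adjustment appears in the overlapping batch intervals of \citet{helam2024}. The correction requires no refit and has no effect when $B=1$.

When $\mathcal V$ is a Hilbert space, we assume $\E\|\phi(O)\|^4<\infty$, write $\Sigma$ for the covariance operator of $\phi(O)$, and set
\[
\tau=\{\tr(\Sigma^2)\}^{1/2},\qquad
\kappa=\frac{\E|\ip{\phi(O_1)}{\phi(O_2)}|^3}{\tau^3}+\frac{\{\Var\|\phi(O)\|^2\}^{1/2}}{\tau}.
\]

\begin{theorem}
\label{thm:main}
Fix $B\ge1$ and $0<\alpha<1$, and let $k\to\infty$. Then
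\[
P\big(\Psi(P)\in\reg\big)\to1-\alpha
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $\mathcal V=\ell^\infty(T)$, none of $T$, $P$ and $\phi$ depends on $n$, the class $\{\phi_s:s\in T\}$ is $P$-Donsker, and $r_n=o_P(1)$.
\item[(b)] $\mathcal V=\R^d$ with the maximum norm, $\log^5(dn)=o(k)$, and $r_n=o_P(1/\sqrt{\log 2d})$. Moreover, $\E\phi_s(O)^2\ge1/C_0$ and $\E\exp(|\phi_s(O)|/C_0)\le2$ for all $s$ and a constant $C_0$.
\item[(c)] $\mathcal V$ is a Hilbert space of any dimension, $\kappa=o(\sqrt k)$, and $r_n=o_P(\tau/\sqrt{\tr\Sigma})$.
\end{enumerate}
Cases (a) and (b) hold with or without the overlap correction. Case (c) refers to the corrected region.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Case (a) with a one-point set $T$ contains Theorem~1 of \citet{ohlendorff2025}. Case (c) follows from a finite-sample bound.

\begin{theorem}
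\label{thm:bound}
Let $\mathcal V$ be a Hilbert space. There is a constant $C_B$, depending only on $B$, such that for all $1\le m<n$ and $0<\varepsilon\le1$ the corrected region satisfies
\[
\sup_{0<\alpha<1}\big|P\big(\Psi(P)\in\reg\big)-(1-\alpha)\big|
\le C_B\Big(\sqrt\varepsilon+\frac{\kappa}{\varepsilon^3\sqrt k}\Big)
+P\Big(r_n>\frac{\varepsilon^2\tau}{\sqrt{\tr\Sigma}}\Big).
\]
In particular, if $r_n=0$, the coverage error is at most $2C_B(\kappa/\sqrt k)^{1/7}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

We next describe the region and its limit as more subsamples are drawn. Let $q^-$ and $q^+$ be the $(1-\alpha)$-quantiles under $\nu$ of
\[
\frac{\|\sum_{b=1}^Bu_bZ_b\|}{1+|u_0|}\qquad\text{and}\qquad\frac{\|\sum_{b=1}^Bu_bZ_b\|}{1-|u_0|},
\]
respectively. Throughout, the $\beta$-quantile of a distribution function $F$ is $\inf\{x:F(x)\ge\beta\}$.

\begin{proposition}
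\label{prop:shape}
\begin{enumerate}
\item[(i)] The region is symmetric and star-shaped about $\est$. It contains the open ball of radius $q^-/\sqrt n$ and lies in the closed ball of radius $q^+/\sqrt n$ about $\est$.
\item[(ii)] Let $\mathcal V$ be a Hilbert space, $B=1$ and $\alpha<1/2$. Up to boundary points, the region is the union of the two balls with centers $\est\pm\cot(\pi\alpha)Z_1/\sqrt n$ and radius $\|Z_1\|/(\sqrt n\sin\pi\alpha)$.
\item[(iii)] In case (a), let $q_\infty$ be the $(1-\alpha)$-quantile of the limit law of $\sqrt n\|\est-\Psi(P)\|$. For every $\varepsilon>0$,
$\lim_{B\to\infty}\limsup_{n\to\infty}P(|q^\pm-q_\infty|>\varepsilon)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

For a supremum norm, $\est\pm q^+/\sqrt n$ is therefore a simultaneous band with asymptotic coverage at least $1-\alpha$ for every $B$. In case (a), both this band and the exact region approach, as $B$ grows, the band one would use if the limit law were known.

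The measure $\nu$ can be simulated. Draw $K$ directions and keep $\psi$ if at least $\alpha(K+1)$ of them satisfy the inequality in \eqref{eq:region}. Given $p_n(\psi)$, this count is binomial. By Theorem~\ref{thm:main}, $p_n(\Psi(P))$ is asymptotically uniform, so the count at $\Psi(P)$ is asymptotically uniform on $\{0,\dots,K\}$. Coverage thus remains exact in the limit whenever $\alpha(K+1)$ is an integer.

\section{Application to risk curves and many outcomes}
\label{sec:application}

Consider the longitudinal targeted estimator used by \citet{ohlendorff2025}, evaluated at a fixed number $d$ of time points and treatment regimens. If each coordinate meets the assumptions of their theorem, then case (a) applies to the whole vector in any norm. The Donsker condition reduces to finite variances, so no further assumption is needed.

For fixed $d$, each coordinate may also be studentized. Let $v_s\in\sph$ be the vector $(Z_{0,s}(\psi),Z_{1,s},\dots,Z_{B,s})$ divided by its length, with an arbitrary choice if that length is zero. Put
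\[
p_n^{t}(\psi)=\nu\Big\{u:\max_{s\le d}|\ip{u}{v_s}|\ge\max_{s\le d}|v_{s,0}|\Big\}.
\]
The statistic $\max_s|v_{s,0}|$ is an increasing function of the largest absolute cheap subsampling $t$-statistic. The next result calibrates it at fixed $B$, without a consistent estimate of the correlation matrix.

\begin{proposition}
\label{prop:student}
In case (a) with $T=\{1,\dots,d\}$ and $\E\phi_s(O)^2>0$ for all $s$, we have $P\{p_n^t(\Psi(P))>\alpha\}\to1-\alpha$ for every $B\ge1$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

For growing $d$, consider a randomized trial with many outcomes. The inverse probability weighted estimator with known treatment probabilities is an average, so $r_n=0$. If outcomes and weights are uniformly bounded and the variances are bounded below, case (b) applies whenever $\log^5(dn)=o(k)$.

For the Euclidean norm, suppose that $\E\ip{\phi(O)}{v}^4\le C_0\ip{v}{\Sigma v}^2$ for all $v$. Expanding in eigenvectors of $\Sigma$ and using the Cauchy--Schwarz inequality gives
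\[
\E\ip{\phi(O_1)}{\phi(O_2)}^4\le C_0\E\ip{\phi(O)}{\Sigma\phi(O)}^2\le C_0^2\tau^4,\qquad
\E\|\phi(O)\|^4\le C_0(\tr\Sigma)^2\le C_0d\tau^2.
\]
Thus $\kappa=o(\sqrt k)$ whenever $d=o(k)$. If $\phi(O)=A\xi$ for an arbitrary matrix $A$ and a vector $\xi$ of independent standardized variables with bounded fourth moments, the same fourth-moment condition holds and also $\Var\|\phi(O)\|^2=O(\tau^2)$. Then $\kappa$ is bounded, whatever the dimension and the covariance.

\section{Accuracy and the number of subsamples}
\label{sec:accuracy}

A useful region must also exclude false values. In a Hilbert space, one subsample achieves the best rate available with known covariance and unlimited computation.

\begin{theorem}
\label{thm:rate}
\begin{enumerate}
\item[(i)] In case (c) of Theorem~\ref{thm:main}, $P(\psi_n\in\reg)\to0$ for every deterministic sequence with $n\|\psi_n-\Psi(P)\|^2/\tau\to\infty$.
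\item[(ii)] Let $O_i\sim\mathcal N(\theta,\Sigma)$ on $\R^d$ with $\Sigma$ known, and let $\mathcal C$ be any region for $\theta$ with coverage at least $1-\alpha$. For every $\psi$ and $a>0$ there is a $\theta$ with $n\|\psi-\theta\|^2=a\tau$ and
$P_\theta(\psi\in\mathcal C)\ge1-\alpha-\frac12(e^{a^2/2}-1)^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Part (ii) is the classical signal detection bound \citep{baraud2002,laurent2012}, included for comparison. When $\Sigma=I$ and $d\to\infty$, the critical distance is $d^{1/4}/\sqrt n$. By contrast, a ball whose radius exceeds the exact one by a fixed factor still contains false values at distances of order $d^{1/2}/\sqrt n$.

We finally compare \eqref{eq:region} with other ways of using the same fits. Take $\mathcal V=\R^d$ with the Euclidean norm. A \emph{rule} is a measurable function $\chi:(\R^d)^{B+1}\to[0,1]$; it keeps $\psi$ with probability $\chi(Z_0(\psi),Z_1,\dots,Z_B)$. We call it \emph{exact} if
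\[
\E\chi(G_0,\dots,G_B)=1-\alpha
\]
for independent $G_b\sim\mathcal N(0,\Sigma)$ and every positive definite $\Sigma$. For the mean of normal data, the corrected replicates and $Z_0(\Psi(P))$ have precisely this law whenever $H$ is invertible. A rule applied to them must therefore be exact if it is to satisfy the conclusion of Theorem~\ref{thm:main}(a). Let $\chi^*$ denote the rule defined by \eqref{eq:region}.

\begin{theorem}
\label{thm:converse}
Let $\chi$ be an exact rule.
\begin{enumerate}
\item[(i)] Suppose that $d>B$, that $\chi(z_0,\dots,z_B)$ depends only on $\|z_0\|,\dots,\|z_B\|$, and that it tends to zero as $\|z_0\|\to\infty$ with the other arguments fixed. Then $B\ge1/\alpha-1$.
\item[(ii)] Let $d$ and $B$ be arbitrary and $\Sigma=\sigma^2I$. If $\delta$ is independent of the $G_b$ and uniform on any sphere centered at zero, then
\[
\E\chi^*(G_0+\delta,G_1,\dots,G_B)\le\E\chi(G_0+\delta,G_1,\dots,G_B).
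\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Part (i) covers every ball about $\est$ whose radius is a finite, possibly randomized, function of the resampled norms. When $d>B$, no such ball improves on the threshold of \citet{hall1986} and \citet{paul2026} while remaining exact. The region \eqref{eq:region} passes the threshold because it also uses the directions of the replicates. By part (ii), under isotropic covariance it has the smallest average false coverage among exact rules, at every distance from the truth. This is a multivariate counterpart of the optimality of Student intervals in \citet{helam2024}.

\section{Discussion}

The refits behind one cheap subsampling interval are enough for an asymptotically exact joint region. Their number need not grow with the dimension or with the confidence level. For Hilbert norms, a single refit already excludes false values at the optimal rate.

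The results have limits. The region is generally not convex, and its enclosing band is conservative for fixed $B$. In growing dimension, the conditions on $r_n$ are stronger than coordinatewise asymptotic linearity and must be checked for the estimator at hand. We do not claim that the exponent $1/7$ in Theorem~\ref{thm:bound} is sharp. We have not studied the method numerically, and Proposition~\ref{prop:shape}(ii) shows that with $B=1$ the region is long in the direction of the subsample difference. As in the scalar case, more subsamples are preferable when they are affordable.

\begingroup
\raggedright
\begin{thebibliography}{99}

\bibitem[Arlot et~al.(2010)]{arlot2010}
Arlot, S., Blanchard, G., and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \emph{Annals of Statistics}, 38:51--82.

\bibitem[Baraud(2002)]{baraud2002}
Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8:577--606.

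\bibitem[Bogachev(1998)]{bogachev1998}
Bogachev, V.~I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

\bibitem[Canay et~al.(2017)]{canay2017}
Canay, I.~A., Romano, J.~P., and Shaikh, A.~M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica}, 85:1013--1030.

\bibitem[Chernozhukov et~al.(2017)]{cck2017}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability}, 45:2309--2352.

\bibitem[Chernozhukov et~al.(2022)]{cckk2022}
Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Annals of Statistics}, 50:2562--2586.

\bibitem[Deng(2020)]{deng2020}
Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.

\bibitem[Hall(1986)]{hall1986}
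Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. \emph{Annals of Statistics}, 14:1453--1462.

\bibitem[He and Lam(2024)]{helam2024}
He, S. and Lam, H. (2024). Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.

\bibitem[He et~al.(2026)]{helamyan2026}
He, S., Lam, H., and Yan, Y. (2026). Studentized cheap bootstrap: Achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.

\bibitem[Kim and Ramdas(2024)]{kim2024}
Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli}, 30:683--711.

\bibitem[Lam(2022)]{lam2022}
Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

\bibitem[Lam and Liu(2023)]{lamliu2023}
Lam, H. and Liu, Z. (2023). Bootstrap in high dimension with low computation. \emph{Proceedings of Machine Learning Research}, 202:18419--18453.

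\bibitem[Langsrud(2005)]{langsrud2005}
Langsrud, {\O}. (2005). Rotation tests. \emph{Statistics and Computing}, 15:53--60.

\bibitem[Laurent et~al.(2012)]{laurent2012}
Laurent, B., Loubes, J.-M., and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electronic Journal of Statistics}, 6:91--122.

\bibitem[L\"auter(1996)]{lauter1996}
L\"auter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. \emph{Biometrics}, 52:964--970.

\bibitem[Lehmann and Stein(1949)]{lehmann1949}
Lehmann, E.~L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Annals of Mathematical Statistics}, 20:28--45.

\bibitem[Li et~al.(2026)]{li2026}
Li, Y., Ertefaie, A., and van~der Laan, M. (2026). The $V$-fold jackknife for semiparametric inference: Variance estimation, confidence intervals, and simultaneous confidence bands. arXiv:2607.22493.

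\bibitem[Nelson(1973)]{nelson1973}
Nelson, E. (1973). The free Markoff field. \emph{Journal of Functional Analysis}, 12:211--227.

\bibitem[Ohlendorff et~al.(2025)]{ohlendorff2025}
Ohlendorff, J.~S., Munch, A., S{\o}rensen, K.~K., and Gerds, T.~A. (2025). Cheap subsampling bootstrap confidence intervals with applications to longitudinal causal inference. arXiv:2501.10289.

\bibitem[Paul and Kuchibhotla(2026)]{paul2026}
Paul, M. and Kuchibhotla, A.~K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

\bibitem[Rotar'(1979)]{rotar1979}
Rotar', V.~I. (1979). Limit theorems for polylinear forms. \emph{Journal of Multivariate Analysis}, 9:511--530.

\bibitem[Solari et~al.(2014)]{solari2014}
Solari, A., Finos, L., and Goeman, J.~J. (2014). Rotation-based multiple testing in the multivariate linear model. \emph{Biometrics}, 70:954--961.

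\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Xu et~al.(2014)]{xu2014}
Xu, M., Zhang, D., and Wu, W.~B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

\end{thebibliography}
\endgroup

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We write $|\cdot|$ for the Euclidean norm of coefficient vectors and the Frobenius norm of matrices, and $e_0,\dots,e_B$ for the standard basis of $\R^{B+1}$. Constants $C$ depend only on $B$ and may change between occurrences. Put $Z_0=Z_0(\Psi(P))$ and $Z(u)=\sum_{b=0}^Bu_bZ_b$. Let $G_0,\dots,G_B$ be independent, tight, centered Gaussian elements with the covariance of $\phi(O)$, and put $G(u)=\sum_bu_bG_b$.

We use three Gaussian facts. First, for every orthogonal matrix $U$, the process $u\mapsto G(Uu)$ has the law of $G$.

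Second, $F(x)=P(\|G_0\|\le x)$ is positive and log-concave on $(0,\infty)$ \citep[see][]{bogachev1998}. As $G_0$ is not zero, $F(0)=0$ and $F<1$. It follows that $F$ is continuous, and strictly increasing on $[0,\infty)$.

Third, Gaussian hypercontractivity \citep{nelson1973} states that, for $f\ge0$ and $0\le\varrho\le1$,
\[
\E\big[f(G_0)f(\varrho G_0+\sqrt{1-\varrho^2}\,G_1)\big]\le\{\E f(G_0)^{1+\varrho}\}^{2/(1+\varrho)}.
\]
Since the norm is even, this gives for Borel sets $A\subset\R$ and $u,u'\in\sph$
\begin{equation}
P(\|G(u)\|\in A,\ \|G(u')\|\in A)\le P(\|G_0\|\in A)^{2/(1+|\ip{u}{u'}|)}.
\label{eq:hyper}
\end{equation}

\subsection*{From Gaussian approximation to exact coverage}

The following lemma allows the space and the covariance to change with $n$. No limit law is needed, because \eqref{eq:hyper} controls near ties uniformly over all Gaussian laws.

\begin{lemma}
\label{lem:transfer}
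Suppose that for every $K$ and all fixed $u^0,\dots,u^K\in\sph$,
\begin{equation}
\Delta_n=\sup_{x\in\R^{K+1}}\big|P(\|Z(u^j)\|\le x_j\text{ for all }j)-P(\|G(u^j)\|\le x_j\text{ for all }j)\big|\to0.
\label{eq:approx}
\end{equation}
Then $p_n(\Psi(P))$ converges in distribution to the uniform law on $[0,1]$.
\end{lemma}

\begin{proof}
Take $u^0=e_0$ and fix $u^1,\dots,u^K$ with $\varrho_j=|\ip{u^j}{e_0}|<1$. For $X=Z$ or $X=G$, let
\[
X^{\max}=\max_{1\le j\le K}\|X(u^j)\|,\qquad \mathcal E_X=\{X^{\max}<\|X_0\|\}.
\]
Split $\R$ into intervals $A_l=(y_{l-1},y_l]$, $l=1,\dots,N$, each of probability $1/N$ under $F$, with $y_0=-\infty$ and $y_N=\infty$. Then
\[
\bigcup_l\{\|X_0\|\in A_l,\ X^{\max}\le y_{l-1}\}\ \subset\ \mathcal E_X\ \subset\ \bigcup_l\{\|X_0\|\in A_l,\ X^{\max}\le y_l\}.
\]
The probability of either disjoint union changes by at most $2N\Delta_n$ when $Z$ is replaced by $G$. On the difference of the unions, some $\|X(u^j)\|$ with $j\ge1$ lies in the same interval as $\|X_0\|$. For $X=G$ and a given $j$, this has probability at most $N^{1-2/(1+\varrho_j)}$ by \eqref{eq:hyper}. Hence
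\[
|P(\mathcal E_Z)-P(\mathcal E_G)|\le2N\Delta_n+\sum_{j=1}^KN^{-(1-\varrho_j)/(1+\varrho_j)}.
\]
Letting $n\to\infty$ and then $N\to\infty$ shows that the left side tends to zero. The same estimate gives $P(\|G(u^j)\|=\|G_0\|)=0$.

Now let $u^1,\dots,u^K$ be independent with law $\nu$. If $U$ is an independent Haar orthogonal matrix, then $Ue_0,Uu^1,\dots,Uu^K$ are independent with law $\nu$. By rotation invariance, $\|G(u^0)\|,\dots,\|G(u^K)\|$ are therefore exchangeable. They have no ties, so $\mathcal E_G$ has probability $1/(K+1)$. Fubini's theorem and dominated convergence yield
\[
\E\{1-p_n(\Psi(P))\}^K=\int P(\mathcal E_Z)\,d\nu^{\otimes K}\to\frac1{K+1}.
\]
These are the moments of the uniform law, which proves the lemma.
\end{proof}

\subsection*{The subsampling weights}

Define $w_i\in\R^{B+1}$ by
\[
w_{i0}=\frac1{\sqrt n},\qquad w_{ib}=\sqrt{\frac{mn}{n-m}}\Big(\frac{1\{i\in J_b\}}m-\frac1n\Big).
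\]
Without the correction, $Z_b$ is within $r_n$ of $\sum_iw_{ib}\phi(O_i)$ for $b=0,\dots,B$. Direct calculation gives $w_{ib}^2\le1/k$ and $\sum_iw_iw_i^\top=\diag(1,H)$. The diagonal entries of $H$ equal one. For $b\ne b'$, the overlap $|J_b\cap J_{b'}|$ is hypergeometric, so $H_{bb'}$ has mean zero and variance $1/(n-1)$. Consequently,
\begin{equation}
|H-I|=O_P(n^{-1/2}),\qquad P(\Omega_n^c)\le\frac{4B^2}{n-1},\quad\text{where }\Omega_n=\{|H-I|\le1/2\}.
\label{eq:overlap}
\end{equation}
On $\Omega_n$, put $c_i=\diag(1,H^{-1/2})w_i$ and $L(u)=\sum_i\ip{c_i}{u}\phi(O_i)$. Then
\begin{equation}
\sum_ic_ic_i^\top=I,\qquad\sum_i|c_i|^2=B+1,\qquad\max_i|c_i|^2\le C/k,
\label{eq:weights}
\end{equation}
and
\begin{equation}
\sup_{u\in\sph}\|Z(u)-L(u)\|\le
\begin{cases}
Cr_n&\text{with the correction,}\\
Cr_n+C|H-I|\max_b\|L(e_b)\|&\text{without it.}
\end{cases}
\label{eq:remainder}
\end{equation}

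\subsection*{Case (a)}

For an index set $J$, write $\mathbb G_J=|J|^{-1/2}\sum_{i\in J}\phi(O_i)$. The sum $\sum_iw_{i0}\phi(O_i)$ is of this form, and for $b\ge1$,
\[
\sum_iw_{ib}\phi(O_i)=\sqrt{1-m/n}\;\mathbb G_{J_b}-\sqrt{m/n}\;\mathbb G_{J_b^c}.
\]
Since $k\to\infty$, the Donsker condition makes each of these $B+1$ processes asymptotically tight.

Given the index sets, their finite-dimensional marginals are sums of independent vectors. The Lindeberg condition holds because the coordinates of $\phi$ are square integrable, $\max_i|w_i|\to0$ and $\sum_i|w_i|^2=B+1$. By \eqref{eq:overlap}, the conditional covariances converge in probability to those of $(G_0,\dots,G_B)$. Tightness, convergence of marginals and $r_n=o_P(1)$ now give
\begin{equation}
(Z_0,\dots,Z_B)\rightsquigarrow(G_0,\dots,G_B)\quad\text{in }\ell^\infty(T)^{B+1};
\label{eq:weak}
\end{equation}
see \citet[Theorem~1.5.4]{vdvw1996}. By \eqref{eq:overlap}, the same holds with the correction. Thus the vector of norms in \eqref{eq:approx} converges in distribution. Its limit has continuous marginals, so the distribution functions converge uniformly, and Lemma~\ref{lem:transfer} applies.

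\subsection*{Case (b)}

We use two published results. Let $X_1,\dots,X_n$ be independent centered vectors in $\R^p$, and suppose that for some $D\ge1$ and all $i$ and $l$,
\[
\E e^{|X_{il}|/D}\le2,\qquad b_1\le\frac1n\sum_i\E X_{il}^2\le b_2,\qquad\frac1n\sum_i\E X_{il}^4\le D^2.
\]
Then, on every rectangle, the law of $n^{-1/2}\sum_iX_i$ differs from the centered Gaussian law with the same covariance by at most $C'\{D^2\log^5(pn)/n\}^{1/4}$, where $C'$ depends only on $b_1,b_2>0$ \citep{cckk2022}. Next, Nazarov's inequality \citep[Lemma~A.1]{cck2017}, applied to the coordinates of $\pm G_0$, gives $F(x+h)-F(x)\le C''h\sqrt{\log2d}$ for all $x$ and $h>0$. Here $C''$ depends only on the lower bound for the variances.

Condition on index sets for which $\Omega_n$ holds. Let $X_i$ have the coordinates $\sqrt n\ip{c_i}{u^j}\phi_s(O_i)$ for $0\le j\le K$ and $s\le d$. By \eqref{eq:weights}, the moment conditions hold with $D^2$ a constant multiple of $n/k$, and $n^{-1/2}\sum_iX_i=(L(u^j))_j$ has the covariance of $(G(u^j))_j$. The events in \eqref{eq:approx} are rectangles. Hence \eqref{eq:approx} holds with $L$ in place of $Z$, with error $O(\{\log^5(dn)/k\}^{1/4})$ uniformly in the index sets.

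In particular, $\|L(e_b)\|=O_P(\sqrt{\log2d})$. Both bounds in \eqref{eq:remainder} are therefore $o_P(1/\sqrt{\log2d})$. Nazarov's inequality and \eqref{eq:overlap} transfer \eqref{eq:approx} from $L$ to $Z$, and Lemma~\ref{lem:transfer} applies.

\subsection*{Case (c)}

In Theorem~\ref{thm:bound}, which is proved next, let $n\to\infty$ and then $\varepsilon\to0$. \qed

\section{Proof of Theorem~\ref{thm:bound}}
\label{app:bound}

\paragraph{Reduction to a Gram matrix.}
For a symmetric matrix $\Gamma$ indexed by $0,\dots,B$, let $q(\Gamma)$ be the $(1-\alpha)$-quantile of $u^\top\Gamma u$ under $\nu$, and put $g(\Gamma)=\Gamma_{00}-q(\Gamma)$. For $a>0$ and real $a'$,
\begin{equation}
g(a\Gamma+a'I)=ag(\Gamma),\qquad|g(\Gamma)-g(\Gamma')|\le2|\Gamma-\Gamma'|.
\label{eq:g}
\end{equation}
Let $\hat\Gamma$ be the Gram matrix of $Z_0,\dots,Z_B$. Since $\|Z(u)\|^2=u^\top\hat\Gamma u$,
\begin{equation}
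\{g(\hat\Gamma)<0\}\subset\{\Psi(P)\in\reg\}\subset\{g(\hat\Gamma)\le0\}.
\label{eq:sandwich}
\end{equation}

\paragraph{The Gaussian case.}
Let $\tilde\Gamma$ be the Gram matrix of $G_0,\dots,G_B$. We claim that
\begin{equation}
P(g(\tilde\Gamma)\le0)=1-\alpha,\qquad P(|g(\tilde\Gamma)|\le h\tau)\le C\sqrt h\quad(h>0).
\label{eq:gauss}
\end{equation}
Write $u=\gamma/|\gamma|$ with $\gamma$ standard normal in $\R^{B+1}$. The length $|\gamma|$ is independent of $u$, and $|\gamma|^2\le2(B+1)$ with probability at least $1/2$. Thus, for a symmetric matrix $D\ne0$,
\begin{equation}
\nu(|u^\top Du|\le h)\le2P\big(|\gamma^\top D\gamma|\le2(B+1)h\big)\le C\sqrt{h/\|D\|_{\rm op}}.
\label{eq:sphere}
\end{equation}
For the last step, diagonalize $D$ and condition on all coordinates of $\gamma$ except the one with the largest absolute eigenvalue. A $\chi^2_1$ variable falls in an interval of length $l$ with probability at most $\sqrt l$.

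Let $\lambda_j$ be the eigenvalues of $\Sigma$. Conditioning on $G_1$ shows that $\tilde\Gamma_{01}=\ip{G_0}{G_1}$ has the law of $\zeta_0(\sum_{j\ge1}\lambda_j^2\zeta_j^2)^{1/2}$, with independent standard normal $\zeta_j$. Jensen's inequality for $x\mapsto x^{-1/4}$, with weights $\lambda_j^2/\tau^2$, gives
\begin{equation}
\E\big(\tau/|\tilde\Gamma_{01}|\big)^{1/2}\le\big(\E|\zeta_0|^{-1/2}\big)^2<\infty.
\label{eq:negative}
\end{equation}

For a Haar matrix $U$, the matrix $U^\top\tilde\Gamma U$ has the law of $\tilde\Gamma$ and the same value of $q$. Hence $g(\tilde\Gamma)$ has the law of $u^\top\tilde\Gamma u-q(\tilde\Gamma)$, where $u\sim\nu$ is independent of $\tilde\Gamma$. Almost surely, $\|\tilde\Gamma-xI\|_{\rm op}\ge|\tilde\Gamma_{01}|>0$ for every real $x$. By \eqref{eq:sphere}, the conditional law of $u^\top\tilde\Gamma u$ has no atoms, which proves the first claim in \eqref{eq:gauss}. The second follows from \eqref{eq:sphere} with $D=\tilde\Gamma-q(\tilde\Gamma)I$ and from \eqref{eq:negative}.

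\paragraph{Remainders and diagonal terms.}
Condition on index sets for which $\Omega_n$ holds, and put $Y_i=\phi(O_i)$. By \eqref{eq:weights}, the Gram matrix of $L(e_0),\dots,L(e_B)$ is
\[
\Gamma=(\tr\Sigma)I+\tau(Q+A),\qquad
Q=\frac1\tau\sum_{i\ne j}c_ic_j^\top\ip{Y_i}{Y_j},\qquad
A=\frac1\tau\sum_ic_ic_i^\top(\|Y_i\|^2-\tr\Sigma).
\]
The overlap correction makes the first term an exact multiple of $I$, which $g$ ignores. Define $\tilde Q$ and $\tilde A$ in the same way from independent $\tilde Y_i\sim\mathcal N(0,\Sigma)$. By \eqref{eq:weights}, we may take $G_b=\sum_ic_{ib}\tilde Y_i$, so that $\tilde\Gamma=(\tr\Sigma)I+\tau(\tilde Q+\tilde A)$. Since $\E\ip{Y_1}{Y_2}^2=\tau^2$, we have $\kappa\ge1$. Also $\Var\|\tilde Y_1\|^2=2\tau^2$. Therefore
\begin{equation}
\E|A|+\E|\tilde A|\le C\kappa\Big(\sum_i|c_i|^4\Big)^{1/2}\le C\kappa/\sqrt k.
\label{eq:diagonal}
\end{equation}
As $\E\|L(e_b)\|^2=\tr\Sigma$, we have $\max_b\|L(e_b)\|\le\sqrt{\tr\Sigma}/\varepsilon$ outside an event of probability $(B+1)\varepsilon^2$. If also $r_n\le\varepsilon^2\tau/\sqrt{\tr\Sigma}$, then \eqref{eq:remainder} and $\tau\le\tr\Sigma$ give
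\begin{equation}
|\hat\Gamma-\Gamma|\le C\big(r_n\sqrt{\tr\Sigma}/\varepsilon+r_n^2\big)\le C\varepsilon\tau.
\label{eq:gramrem}
\end{equation}

\paragraph{Off-diagonal terms.}
We use Lindeberg's replacement method, as do \citet{rotar1979} and \citet{xu2014} for scalar forms. Replace $Y_i$ by $\tilde Y_i$ one index at a time, and let $X_1,\dots,X_n$ be any of the intermediate sequences. The terms of $Q$ involving $X_i$ sum to
\[
D_i=c_iV_i^\top+V_ic_i^\top,\qquad V_i=\frac1\tau\sum_{j\ne i}c_j\ip{X_i}{X_j}.
\]
This expression is linear in $X_i$. Given the other variables, its first two moments are therefore the same for $X_i=Y_i$ and $X_i=\tilde Y_i$.

For fixed $x$, we have $\E|\ip{x}{\tilde Y_j}|^3\le2\ip{x}{\Sigma x}^{3/2}\le2\E|\ip{x}{Y_j}|^3$. Applying this at most twice gives $\E|\ip{X_i}{X_j}|^3\le4\kappa\tau^3$ for $i\ne j$. Given $X_i$, each coordinate of $V_i$ is a sum of independent centered terms. The Marcinkiewicz--Zygmund and Jensen inequalities, with $\sum_jc_{jb}^2=1$, give
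\[
\E|V_{ib}|^3\le\frac{C}{\tau^3}\E\Big(\sum_{j\ne i}c_{jb}^2\ip{X_i}{X_j}^2\Big)^{3/2}\le C\kappa.
\]
Thus $\E|D_i|^3\le C\kappa|c_i|^3$. Let $f$ be a smooth bounded function on the symmetric matrices, with third derivatives bounded by $C\varepsilon^{-3}$. A second-order Taylor expansion in $D_i$ at each replacement yields
\[
|\E f(Q)-\E f(\tilde Q)|\le C\varepsilon^{-3}\kappa\sum_i|c_i|^3\le\frac{C\kappa}{\varepsilon^3\sqrt k}.
\]
For any closed set $\mathcal S$, mollification provides such an $f$ between the indicators of $\mathcal S$ and its $\varepsilon$-neighborhood $\mathcal S^\varepsilon$. The dimension of the matrix space depends only on $B$. Hence
\begin{equation}
P(Q\in\mathcal S)\le P(\tilde Q\in\mathcal S^\varepsilon)+\frac{C\kappa}{\varepsilon^3\sqrt k}.
\label{eq:lindeberg}
\end{equation}

\paragraph{Conclusion.}
Use \eqref{eq:g} to pass from $\hat\Gamma$ to $Q$ by \eqref{eq:diagonal} and \eqref{eq:gramrem}, from $Q$ to $\tilde Q$ by \eqref{eq:lindeberg}, and from $\tilde Q$ to $\tilde\Gamma$ by \eqref{eq:diagonal}. Markov's inequality bounds the probability that $|A|$ or $|\tilde A|$ exceeds $\varepsilon$. Averaging over the index sets and using \eqref{eq:overlap}, we obtain for either sign
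\[
P(\pm g(\hat\Gamma)\le0)\le P(\pm g(\tilde\Gamma)\le C\varepsilon\tau)+C\varepsilon^2+\frac{C\kappa}{\varepsilon^3\sqrt k}+P\Big(r_n>\frac{\varepsilon^2\tau}{\sqrt{\tr\Sigma}}\Big).
\]
No constant depends on $\alpha$, so \eqref{eq:sandwich} and \eqref{eq:gauss} prove the bound. For the last assertion, take $C_B\ge1$ and $\varepsilon=(\kappa/\sqrt k)^{2/7}$; the claim is trivial if this exceeds one. \qed

\section{Proofs of Propositions~\ref{prop:shape} and~\ref{prop:student}}
\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
Write $z=Z_0(\psi)$ and $W_u=\sum_{b\ge1}u_bZ_b$.

(i) Symmetry follows by changing the sign of $u_0$. If $\|u_0z+W_u\|\ge\|z\|$ and $0\le a\le1$, then $\|u_0az+W_u\|\ge\|z\|-(1-a)\|z\|=\|az\|$. The region is therefore star-shaped. The triangle inequality also gives
\[
\nu\{\|W_u\|\ge(1+|u_0|)\|z\|\}\le p_n(\psi)\le\nu\{\|W_u\|\ge(1-|u_0|)\|z\|\}.
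\]
The left side exceeds $\alpha$ if $\|z\|<q^-$, and the right side is at most $\alpha$ if $\|z\|>q^+$.

(ii) For $u=(\cos\vartheta,\sin\vartheta)$ with $\sin\vartheta\ne0$, the inequality in \eqref{eq:region} reads $2\ip{z}{Z_1}\cot\vartheta\ge\|z\|^2-\|Z_1\|^2$. The variable $\cot\vartheta$ is standard Cauchy. Apart from the points with $\ip{z}{Z_1}=0$ and $\|z\|=\|Z_1\|$, the condition $p_n(\psi)>\alpha$ is thus equivalent to
\[
\|z\|^2-\|Z_1\|^2<2|\ip{z}{Z_1}|\cot(\pi\alpha).
\]
Completing the square for each sign gives the two balls.

(iii) For $B\ge2$, the two ratios defining $q^\pm$ are continuous on the connected set $\sph\setminus\{\pm e_0\}$. Their laws have intervals as supports, so $q^\pm$ are continuous functions of $(Z_1,\dots,Z_B)$. By \eqref{eq:weak}, it suffices to treat $Z_b=G_b$.

Write $u=(u_0,\sqrt{1-u_0^2}\,v)$, with $v$ uniform on the unit sphere of $\R^B$. Let $F_B$ be the distribution function of $\|\sum_bv_bG_b\|$ given the $G_b$. Then $\E F_B(x)=F(x)$. With $v'$ an independent copy of $v$, \eqref{eq:hyper} gives
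\[
\E F_B(x)^2\le\E F(x)^{2/(1+|\ip{v}{v'}|)}\to F(x)^2\qquad(B\to\infty).
\]
Hence $F_B(x)\to F(x)$ in probability. Since $u_0\to0$ in $\nu$-probability, the distribution functions of both ratios have the same limit. Their quantiles converge because $F$ is continuous and strictly increasing on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:student}]
For any unit vectors $v_1,\dots,v_d$, the variable $\max_s|\ip{u}{v_s}|$ has no atoms under $\nu$. Hence $p_n^t(\Psi(P))$ is a function of $(Z_0,\dots,Z_B)$ that is continuous wherever all $d$ normalizing lengths are positive. By \eqref{eq:weak}, it converges in distribution to the same function of $(G_0,\dots,G_B)$.

In this limit, the joint law of the $v_s$ is unchanged when all are multiplied by one independent Haar matrix. After that multiplication, and given the original $v_s$, the $p$-value is the survival function of $\max_s|\ip{u}{v_s}|$ evaluated at a draw of that variable. It is therefore uniform.
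\end{proof}

\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:converse}}
\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) We use the notation of Appendix~\ref{app:bound}. The variables $\ip{Y_i}{Y_j}/\tau$, $i<j$, are orthonormal, so $\E|Q|^2\le2(B+1)^2$. With \eqref{eq:diagonal} and \eqref{eq:gramrem}, this gives $\hat\Gamma-(\tr\Sigma)I=O_P(\tau)$.

Put $\delta=\sqrt n(\Psi(P)-\psi_n)$ and $v=(\ip{\delta}{Z_b})_{b=0}^B$. The Gram matrix at $\psi_n$ is
\[
\hat\Gamma(\psi_n)=\hat\Gamma+\|\delta\|^2e_0e_0^\top+e_0v^\top+ve_0^\top.
\]
The variance of $\ip{\delta}{L(e_b)}$ is $\ip{\delta}{\Sigma\delta}\le\tau\|\delta\|^2$, and $r_n=o_P(\sqrt\tau)$. Hence $v=O_P(\|\delta\|\sqrt\tau)$. Since $\|\delta\|^2/\tau\to\infty$, \eqref{eq:g} shows that $g(\hat\Gamma(\psi_n))/\|\delta\|^2\to g(e_0e_0^\top)$ in probability. This limit is one minus the $(1-\alpha)$-quantile of $u_0^2$, which is positive. As in \eqref{eq:sandwich}, $\psi_n$ is excluded with probability tending to one.

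(ii) In an eigenbasis of $\Sigma$, give $\sqrt n(\theta-\psi)$ the coordinates $\pm\lambda_j\sqrt{a/\tau}$ with independent fair signs. Then $n\|\theta-\psi\|^2=a\tau$. The likelihood ratio of this mixture with respect to $\theta=\psi$ has second moment $\prod_j\cosh(a\lambda_j/\tau)\le e^{a^2/2}$. The total variation distance is therefore at most $\frac12(e^{a^2/2}-1)^{1/2}$. Since $P_\psi(\psi\in\mathcal C)\ge1-\alpha$, the bound holds on average over the signs, and hence for some choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $M$ be the $d\times(B+1)$ matrix with columns $G_0,\dots,G_B$. Its laws form an exponential family with sufficient statistic $MM^\top$. The natural parameter $-\Sigma^{-1}/2$ ranges over an open set of symmetric matrices. By completeness, every exact rule satisfies
\begin{equation}
\E[\chi\mid MM^\top]=1-\alpha\quad\text{almost surely.}
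\label{eq:complete}
\end{equation}

(i) Take $\Sigma=I$ and regard $\chi$ as a function of $x=(x_0,\dots,x_B)$, where $x_b=\|G_b\|^2$. Let $\Xi$ be the Gram matrix of the unit vectors $G_b/\|G_b\|$. It is independent of $x$, and almost surely positive definite because $d>B$. For $1\le j\le B+1$, the sum of the principal minors of order $j$ of $M^\top M$ is
\[
s_j=\sum_{A\subset\{0,\dots,B\},\ |A|=j}\det(\Xi_A)\prod_{b\in A}x_b.
\]
It is a function of $MM^\top$, as the two matrices have the same nonzero eigenvalues. For nonnegative integers $a_1,\dots,a_{B+1}$, put $P_a(x)=\E[\prod_js_j^{a_j}\mid x]$. By \eqref{eq:complete},
\[
\E[(\chi(x)-1+\alpha)P_a(x)]=0.
\]

Each $P_a$ is a homogeneous polynomial, and it is symmetric by exchangeability. All the minors $\det(\Xi_A)$ are positive, so its lexicographically leading monomial is
\[
x_0^{a_1+\dots+a_{B+1}}\,x_1^{a_2+\dots+a_{B+1}}\cdots x_B^{a_{B+1}}.
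\]
Every nonincreasing vector of exponents arises in this way. Successive subtraction of leading terms therefore shows that the $P_a$ span the symmetric polynomials.

Let $\bar\chi$ be the average of $\chi$ over all permutations of its $B+1$ arguments. It follows that the bounded function $\bar\chi-1+\alpha$ is orthogonal to every polynomial in $x$. The coordinates of $x$ are independent $\chi^2_d$ variables and have exponential moments, so polynomials are dense in $L^2$. Hence $\bar\chi=1-\alpha$ almost everywhere.

By Fubini's theorem, we can fix $x_1,\dots,x_B$ and let $x_0\to\infty$ through points where this equality holds. A fraction $1/(B+1)$ of the permutations leave $x_0$ in the first position, and their terms tend to zero. The remaining terms are at most one. Thus $1-\alpha\le B/(B+1)$, which is the claim.

(ii) We use the conditional Neyman--Pearson argument of \citet{lehmann1949}. Let $r=\|\delta\|$. The density of $(G_0+\delta,G_1,\dots,G_B)$ with respect to the law of $(G_0,\dots,G_B)$ is
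\[
\ell(\|z_0\|)=e^{-r^2/(2\sigma^2)}\,\E\cosh\big(\ip{\delta}{z_0}/\sigma^2\big),
\]
which is nondecreasing in $\|z_0\|$. By \eqref{eq:sandwich} and \eqref{eq:gauss}, $\chi^*$ is exact and almost surely equals $1\{\|G_0\|<\rho\}$, where $\rho=q(M^\top M)^{1/2}$. This $\rho$ depends only on the eigenvalues of $M^\top M$, and is therefore a function of $MM^\top$. Also, $\ell(\rho)$ is integrable because $\rho\le|M|$. Since $(\chi-\chi^*)\{\ell(\|G_0\|)-\ell(\rho)\}\ge0$ almost surely, \eqref{eq:complete} gives
\[
\E[(\chi-\chi^*)\,\ell(\|G_0\|)]\ge\E[(\chi-\chi^*)\,\ell(\rho)]=0.\qedhere
\]
\end{proof}

\end{document}
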